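# The dimension-free cost of matrix-free quadratic programming over polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a quadratic function over a known polytope, when the Hessian is available only through products with vectors and accuracy is measured relative to the range of the objective. The Frank–Wolfe method attains objective error $\epsilon$ in $O(\epsilon^{-1})$ products for convex problems, and complementarity gap $\epsilon$ in $O(\epsilon^{-2})$ products for non-convex ones. We prove that both rates are optimal among bounds independent of the problem size, even for randomized methods with unlimited computation. The difficult problems may be taken in standard form with $\exp(O(\log^2(1/\epsilon)))$ variables, so that allowing polylogarithmic factors in the problem size does not improve either exponent. Polynomially many variables suffice if the number of inequalities is unrestricted. The bounds also apply to the number of rounds when polynomially many products are formed in parallel.

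## 1. Introduction

This paper is concerned with the cost of solving the possibly non-convex quadratic program

$$
\begin{array}{ll}
\text{minimize} & f(x)=\langle g,x\rangle+\tfrac12\langle x,Hx\rangle\\
\text{subject to} & Ax=b\\
\text{and} & c(x)\overset{\rm def}{=}Jx-d\ge 0,
\end{array}\tag{1}
$$

where $x\in\mathbb R^n$, there are $p$ inequalities, and the symmetric matrix $H$ may only be used to form products with vectors. We write $\mathcal F$ for the feasible set, and suppose that

**AS.1** $\mathcal F$ is bounded and contains a point $x_0$ with $c(x_0)>0$.

Our question arises from the primal-dual trust-region method of Conn, Gould, Orban and Toint (2000). Their implementation solves its subproblems by a Lanczos process, initially preconditioned using only the constraints and the barrier terms. When this becomes slow, it switches to a factorization involving $H$. They report that the storage of preconditioner factors limited the size of the problems they could solve. One would therefore like to know how much can be achieved by knowing everything about the constraints while using $H$ only in products. Since $n$ products reveal $H$, the bounds of interest are those which depend weakly on $n$, or not at all.

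Suppose that $f$ varies by at most one over $\mathcal F$, a normalization which is invariant under affine changes of variables. The method of Frank and Wolfe (1956) then solves convex problems to accuracy $\epsilon$ in $O(\epsilon^{-1})$ products (see Jaggi, 2013). For non-convex problems, it reduces the complementarity gap to $\epsilon$ in $O(\epsilon^{-2})$ products (Lacoste-Julien, 2016). Neither bound exploits the fact that the Hessian is constant, and there are good reasons to expect better. For convex problems, $O(\epsilon^{-1/2})$ products suffice on an ellipsoid and $O(\epsilon^{-1/2}\sqrt{\log n})$ on a simplex (Nesterov, 2005). For unconstrained non-convex problems, Lipschitz continuity of the Hessian already lowers the exponent for reducing the gradient from $2$ to $7/4$, up to logarithms (Carmon, Duchi, Hinder and Sidford, 2018). It is natural to hope that a barrier function, or a preconditioner learned from products, would bring such gains to every polytope at the price of a few logarithms.

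We show that this is impossible. For every large $T$, we construct a polytope in standard form with $T^{O(\log T)}$ variables, on which any method using $T$ products is left with an error of order $1/T$ for some convex quadratic, and with a gap of order $1/\sqrt T$ for some general quadratic. The method may be randomized, may multiply $H$ by arbitrary vectors, and may perform any computation with the constraints. The conclusion persists if it is allowed $T$ rounds of polynomially many products each. The precise statement is Theorem 2.

Several kinds of lower bound are already known. Those of Jaggi (2013) and Lan (2013) concern methods which see the feasible set only through linear optimization, and so do not apply to interior or projection methods. Guzmán and Nemirovski (2015) prove that the rate $1/T$ is nearly optimal on a cube for methods using gradients, and Diakonikolas and Guzmán (2020) treat randomized and parallel methods. These are the results closest to ours, but their objectives are smoothed maxima of affine functions and are far from quadratic. The functions behind the $\epsilon^{-2}$ bound of Carmon, Duchi, Hinder and Sidford (2020) are not quadratic either. For quadratics, the theory begun by Nemirovsky (1992) has been extended to randomized methods by Braverman, Hazan, Simchowitz and Woodworth (2020), Chewi, de Dios Pont, Li, Lu and Narayanan (2023) and Shamir (2026), among others. That theory is Euclidean and confirms the accelerated rates of Krylov methods. We know of no earlier lower bound of larger order than $\epsilon^{-1/2}$ for convex instances of (1) in our model.

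Our objective is a variant of the classical tridiagonal chain, written in unknown linear functionals of $x$. Two difficulties must be overcome. First, a chain of length $T$ normally has a range of order $T$, and dividing by this range leaves only the accelerated lower bound. We keep the range bounded by designing a polytope on which the functionals are almost monotone along the chain, whichever of exponentially many chains is chosen. Its constraints express a proof of the lemma of Schwartz (1980) and Zippel (1979). The idea of enforcing algebraic consistency through local probability distributions is borrowed from the no-signaling proofs of Kalai, Raz and Rothblum (2014). Second, a single generic product would reveal the entire chain. We conceal it with a small random matrix, in the spirit of Simchowitz, El Alaoui and Recht (2018). Here that matrix must also be positive semidefinite and impossible to remove by a Krylov process.

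## 2. Notation and assumptions

### 2.1. Basic notation and assumptions on the problem

We use $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $\|\cdot\|_F$ for the Frobenius norm. We let $f_*$ be the optimal value of (1), and assume that

**AS.2** $f(x)-f_*\le 1$ for all $x\in\mathcal F$.

As $f(x)+f(y)-2f(\frac12(x+y))=\frac14\langle y-x,H(y-x)\rangle$, this implies that

$$
|\langle y-x,H(y-x)\rangle|\le 8\qquad(x,y\in\mathcal F).\tag{2}
$$

The *complementarity gap* at $x\in\mathcal F$ is

$$
\chi(x)\overset{\rm def}{=}\min\{\langle z,c(x)\rangle\mid \nabla f(x)+A^Ty-J^Tz=0,\ z\ge0\}
=\max_{x'\in\mathcal F}\langle\nabla f(x),x-x'\rangle,\tag{3}
$$

where the equality is linear programming duality. It vanishes exactly at first-order critical points, and is at most $p\mu$ at a critical point of the log-barrier problem with parameter $\mu$. Complementarity relative to the range of $f$ is the measure used by Ye (1998).

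If $c(x)>0$, we let $C(x)=\mathrm{diag}(c(x))$ and $\|s\|_x=\|C(x)^{-1}Js\|$. By AS.1, this is a norm on the nullspace of $A$. We call a strictly feasible $x$ an *$\epsilon$-second-order point* if

$$
\chi(x)\le\epsilon\quad\text{and}\quad\langle s,Hs\rangle\ge-\epsilon\|s\|_x^2\ \text{ whenever }As=0.\tag{4}
$$

Limits of such points, as $\epsilon\to0$, satisfy the weak second-order necessary conditions considered by Conn et al. (2000).

A random matrix is *standard* if its entries are independent $N(0,1)$ variables. For a standard $k\times l$ matrix with $k\ge l$, and for $t\ge0$, each of the bounds

$$
\text{largest singular value}\le\sqrt k+\sqrt l+t,\qquad \text{smallest singular value}\ge\sqrt k-\sqrt l-t\tag{5}
$$

fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

### 2.2. Matrix-free methods

A *$(T,M)$-method* is given $A$, $b$, $J$, $d$ and $g$. In each of at most $T$ rounds, it submits a list of vectors and receives their exact products with $H$. It submits at most $M$ vectors in all, and finally returns a point of $\mathcal F$. Its choices may be any measurable functions of its data, the earlier answers and its own random numbers.

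A sequential method using $T$ products is thus a $(T,T)$-method. One product gives the value and gradient of $f$ at any point, feasible or not. Projections, linear programs and factorizations of known matrices are free. We may suppose that a method respects its limits whatever answers it receives, by making it return a fixed feasible point if it is about to violate them.

## 3. An algorithm

We first record what can be achieved. Algorithm 3.1 combines Frank–Wolfe steps with steps of negative curvature in a barrier-shaped trust region. Its ingredients are standard; see, for instance, O'Neill and Wright (2021) for a similar use of the Lanczos method.

> **Algorithm 3.1: A matrix-free interior method**
>
> **Step 0: Initialization.** A strictly feasible $x$ and $\epsilon\in(0,1]$ are given.
>
> **Step 1: First-order step.** Compute $\nabla f(x)$ and a maximizer $x'$ in (3). If $\chi(x)>\epsilon$, replace $x$ by $x+\frac18\epsilon(x'-x)$ and repeat Step 1.
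>
> **Step 2: Curvature test.** Use the Lanczos method with a random start to find $s$ with $As=0$ and $\|s\|_x=1$. Take enough iterations that, with probability at least $1-\epsilon/170$, the value $\langle s,Hs\rangle$ is within $\epsilon/2$ of its minimum over such vectors. If $\langle s,Hs\rangle>-\epsilon/2$, stop.
>
> **Step 3: Second-order step.** Choose the sign of $s$ so that $\langle\nabla f(x),s\rangle\le0$. Replace $x$ by $x+\frac12s$ and go to Step 1.

**Theorem 1.** *Suppose that AS.1 and AS.2 hold. Then Algorithm 3.1 reaches a point with $\chi(x)\le\epsilon$ within $16\epsilon^{-2}+1$ products. It stops after $O(\epsilon^{-2}+\epsilon^{-3/2}\log(2n/\epsilon))$ products, at a point which satisfies (4) with probability at least $9/10$. If $f$ is convex, the Frank–Wolfe method attains $f(x)-f_*\le\epsilon$ within $\lceil16/\epsilon\rceil$ products.*

*Proof.* Both kinds of step preserve strict feasibility. By (2), a first-order step decreases $f$ by at least $\epsilon^2/8-4(\epsilon/8)^2=\epsilon^2/16$. A second-order step decreases it by at least $\epsilon/16$. Hence there are at most $16/\epsilon^2$ first-order steps and at most $17/\epsilon$ curvature tests. With probability at least $9/10$ all the tests are accurate, and then (4) holds on termination.

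If $As=0$ and $\|s\|_x=1$, then $x\pm s\in\mathcal F$, and so $|\langle s,Hs\rangle|\le2$. Let $H_x$ represent $H$ in a basis of the nullspace of $A$ which is orthonormal for $\|\cdot\|_x$. The spectrum of $3I-H_x$ lies in $[1,5]$. For a positive definite matrix of order at most $n$, $k$ Lanczos iterations from a uniformly random unit vector give the largest eigenvalue to relative accuracy $\delta$, except with probability at most $1.648\sqrt n\,e^{-\sqrt\delta(2k-1)}$ (Kuczyński and Woźniakowski, 1992, Theorem 4.2). Taking $\delta=\epsilon/10$, each test costs $O(\epsilon^{-1/2}\log(2n/\epsilon))$ products.

Finally, $k\ge1$ Frank–Wolfe iterations on a convex quadratic leave an error of at most $2C_f/(k+2)$, where $C_f$ is the maximum of the left-hand side of (2) (Jaggi, 2013, Theorem 1). □

## 4. Lower-bound theory

Throughout this section we fix integers $M\ge T$ and put $L=T+2$. The symbol $o(1)$ denotes a quantity which tends to zero as $T\to\infty$, uniformly in $M$ and in the method. Constants in $O(\cdot)$ are absolute, and $T$ is taken sufficiently large.

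### 4.1. Further assumptions

We begin by listing what we need from the feasible set. Let $\mathcal K$ be a set of $K\le2^M$ *seeds*. Let $\mathbb F$ be the field with $q$ elements, where $q$ is a prime such that

$$
K^3M^{22}\le q\le2K^3M^{22}.\tag{6}
$$

Suppose that nonzero coefficients $\nu_t(h)\in\mathbb F$ are given for $t=1,\dots,L$ and $h\in\mathcal K$. With a *secret* $\sigma\in\mathbb F^L$ we associate the *fingerprints*

$$
\phi^\sigma_t(h)=\sum_{j=1}^t\sigma_j\nu_j(h).
$$

We require that

**AS.3** the vector $x$ has a subvector $w=(w_1,\dots,w_L)$, each block of which is a probability distribution on $\mathcal K\times\mathbb F$ whenever $x\in\mathcal F$.

Thus $w$ has $N=LKq$ components. Let $v_t\in\{0,1\}^N$ be the indicator vector of the $K$ positions $(h,\phi^\sigma_t(h))$ in block $t$. We set

$$
e_0(x)=1,\qquad e_t(x)=\langle v_t,w\rangle\quad(t=1,\dots,L),
$$

suppressing the dependence on $\sigma$. For feasible $x$, the number $e_t(x)\in[0,1]$ is the probability that $w_t$ reports the correct $t$-th fingerprint. Our remaining requirements are that

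**AS.4** for every $\sigma$, there is an $x^\sigma\in\mathcal F$ with $e_t(x^\sigma)=1$ for all $t$, and

**AS.5** for every $\sigma$ and every $x\in\mathcal F$, we have $e_t(x)\le e_{t-1}(x)+1/L$ for $t=1,\dots,L$.

The same set $\mathcal F$ must serve for all secrets. Informally, AS.5 says that probability which has left the correct sequence of fingerprints can return to it only very slowly. Flows in a tree of depth $L$ have such a property exactly, but require exponentially many variables.

### 4.2. Construction of the feasible set

If only the number of variables matters, these assumptions are easily met.

**Lemma 1.** *There is a polytope satisfying AS.3–AS.5 with $n=O(M^{31})$.*

*Proof.* Take $\mathcal K=\{1,\dots,L^2\}\subset\mathbb F$ and $\nu_t(h)=h^t$. Let the $t$-th block of $x^\sigma$ be the law of $(h,\phi_t^\sigma(h))$ for uniform $h$, and let $\mathcal F$ be the convex hull of all the $x^\sigma$. Then AS.3 and AS.4 hold, and it suffices to check AS.5 at each $x^{\sigma'}$. If $\sigma$ and $\sigma'$ agree in their first $t$ entries, then $e_t=e_{t-1}=1$. Otherwise $\phi_t^\sigma-\phi_t^{\sigma'}$ is a nonzero polynomial of degree at most $L$, and $e_t\le L/L^2$. □

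This polytope is defined by exponentially many points, and we have no useful bound on its number of facets. We next construct one with a short description.

**Lemma 2.** *There is a polytope $\{x\mid Ax=b,\ x\ge0\}$ satisfying AS.3–AS.5 with $n\le M^{66}\exp(O(\log^2T))$.*

*Proof.* Let $m=\lceil\log_2(L+1)\rceil$ and $\mathcal K=\{1,\dots,mL\}^m\subset\mathbb F^m$, so that $K=\exp(O(\log^2T))$. Write $t_1,\dots,t_m$ for the binary digits of an integer $t$, starting with the least significant, and set

$$
\nu_t(h)=h_1^{t_1}\cdots h_m^{t_m}.
$$

The variables are the probability distributions $w_1,\dots,w_L$, together with probability distributions $\pi_{t,i}$ on $\mathcal K\times\mathbb F^3$ for $t=2,\dots,L$ and $i=1,\dots,m$. For a sample $(h,a,u,\omega)$ from $\pi_{t,i}$, define

$$
u^+=\begin{cases}u&\text{if }t_i=0,\\ h_iu+\omega&\text{if }t_i=1.\end{cases}
$$

We impose the following conditions for each $t\ge2$.

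- **(C1)** Under $\pi_{t,1}$, we have $u=a$ with probability one.
- **(C2)** Under $\pi_{t,i}$, the component $h_i$ is uniform and independent of $(h_1,\dots,h_{i-1},u,\omega)$.
- **(C3)** For $i<m$, the law of $(h,a,u^+)$ under $\pi_{t,i}$ equals the law of $(h,a,u)$ under $\pi_{t,i+1}$.
- **(C4)** Under $\pi_{t,m}$, the pair $(h,u^+)$ has law $w_t$, and the pair $(h,u^+-a\nu_t(h))$ has law $w_{t-1}$.

All of these are linear equations, and none involves $\sigma$. In particular, (C2) says that the probability of each value of $(h_1,\dots,h_i,u,\omega)$ does not depend on $h_i$. The conditions therefore define a polytope in standard form which satisfies AS.3. It has at most $2LmKq^3\le16LmK^{10}M^{66}$ variables.

Now fix $\sigma$ and $t\ge2$, and put $\sigma_0=0$. For $i=0,\dots,m$, let

$$
U_i(h)=\sum_j\sigma_j\,h_1^{j_1}\cdots h_i^{j_i},
$$

where the sum is over those $j\in\{0,\dots,t\}$ whose digits in positions $i+1,\dots,m$ agree with those of $t$. Then $U_0=\sigma_t$ and $U_m=\phi_t^\sigma$. If $t_i=0$, every such $j$ has $j_i=0$, so that $U_i=U_{i-1}$; in this case we set $\Omega_i=0$. If $t_i=1$, separating the terms with $j_i=1$ from the others gives

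$$
U_i=h_iU_{i-1}+\Omega_i.
$$

In both cases, $U_{i-1}$ and $\Omega_i$ depend only on $h_1,\dots,h_{i-1}$.

To obtain $x^\sigma$, take $h$ uniform, let $\pi_{t,i}$ be the law of $(h,\sigma_t,U_{i-1}(h),\Omega_i(h))$, and let $w_t$ be the law of $(h,\phi_t^\sigma(h))$. Then $u^+=U_i(h)$ under $\pi_{t,i}$, and (C1)–(C4) hold. This proves AS.4.

Consider finally an arbitrary feasible $x$. Put $\rho_0=0$ and

$$
\rho_i=\pi_{t,i}\{a\ne\sigma_t,\ u^+=U_i(h)\}\qquad(i=1,\dots,m).
$$

By (C1) and (C3), we have $\pi_{t,i}\{a\ne\sigma_t,\ u=U_{i-1}(h)\}=\rho_{i-1}$. On the other hand, if $u\ne U_{i-1}(h)$ and $u^+=U_i(h)$, then $t_i=1$ and

$$
h_i=\frac{\Omega_i(h)-\omega}{u-U_{i-1}(h)}.
$$

The right-hand side is a function of $(h_1,\dots,h_{i-1},u,\omega)$, so this event has probability at most $1/(mL)$ by (C2). Hence $\rho_i\le\rho_{i-1}+1/(mL)$, and $\rho_m\le1/L$. Using both parts of (C4), we conclude that

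$$
\begin{aligned}
e_t(x)&=\rho_m+\pi_{t,m}\{a=\sigma_t,\ u^+=\phi^\sigma_t(h)\}\\
&\le\frac1L+\pi_{t,m}\{u^+-a\nu_t(h)=\phi^\sigma_{t-1}(h)\}=\frac1L+e_{t-1}(x).
\end{aligned}
$$

For $t=1$, AS.5 holds because $e_1(x)\le1$. □

### 4.3. The objective functions

We now define the concealing matrix. Let $r=36M^3$, and let $\Lambda$ be the diagonal matrix of order $r$ whose eigenvalues are

$$
\lambda_l=\frac{l}{4M^2}\qquad(l=1,\dots,4M^2),
$$

each with multiplicity $9M$. Let $G$ and $Y$ be independent standard matrices of sizes $r\times N$ and $N\times N$, and put

$$
W=\alpha\,G^T\Lambda G+\beta\left(\tfrac12(Y+Y^T)+3\sqrt N\,I\right),\qquad
\alpha=\frac1{64rL^3},\quad\beta=\frac1{96L^2\sqrt N}.\tag{7}
$$

This matrix has little effect on the values of the objective.

**Lemma 3.** *Suppose that AS.3 holds. Then, with probability $1-o(1)$,*

$$
W\text{ is positive semidefinite and }\ \langle w,Ww\rangle\le\frac1{8L}\ \text{ for all }x\in\mathcal F.\tag{8}
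$$

*Proof.* We have $\log N=O(M)$ and $N\ge M$. By (5) and a union bound, with probability $1-o(1)$ every column of $G$ has norm at most $2\sqrt r$ and $\|Y\|\le3\sqrt N$. Both terms of $W$ are then positive semidefinite. For feasible $x$, the components of $w$ are nonnegative and sum to $L$, and $\|w\|^2\le L$. Thus $\langle w,Ww\rangle\le4\alpha rL^2+6\beta\sqrt NL=1/(8L)$. □

Let $\sigma$ be uniform on $\mathbb F^L$ and independent of $G$ and $Y$. For $\eta\in\{0,1/L\}$, we define

$$
\psi(x)=\frac12\sum_{t=1}^L\big(e_{t-1}(x)-e_t(x)\big)^2-\frac\eta2\sum_{t=1}^Le_t(x)^2+\frac12\langle w,Ww\rangle,\qquad f=\tfrac13\left(\psi-\tfrac12\right).\tag{9}
$$

The next result shows that a point cannot be accurate unless it reports the last fingerprint correctly with substantial probability.

**Lemma 4.** *Suppose that AS.3–AS.5 and (8) hold. Then $f$ satisfies AS.2, and is convex if $\eta=0$. Moreover, every $x\in\mathcal F$ with $e_L(x)\le\frac14$ satisfies*

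$$
f(x)-f_*>\frac1{15T}\ \text{ if }\eta=0,\qquad\qquad\chi(x)>\frac1{8\sqrt T}\ \text{ if }\eta=\frac1L.
$$

*Proof.* Write $\delta_t=e_{t-1}(x)-e_t(x)$. By AS.5, the negative parts of the $\delta_t$ sum to at most one. Since $\sum_t\delta_t\le1$, the positive parts sum to at most two. As $|\delta_t|\le1$, we obtain $\sum_t\delta_t^2\le3$. Hence $-\frac12\le\psi\le2$ on $\mathcal F$, which gives AS.2. Convexity for $\eta=0$ follows from (8).

Now let $e_L(x)\le\frac14$. If $\eta=0$, the Cauchy–Schwarz inequality gives $\psi(x)\ge9/(32L)$, while $\psi(x^\sigma)\le1/(16L)$. Therefore $f(x)-f_*\ge7/(96L)$, which exceeds $1/(15T)$ for large $T$.

If $\eta=1/L$, let $w^\sigma$ be the subvector $w$ of $x^\sigma$. By AS.4,

$$
\langle\nabla\psi(x),x-x^\sigma\rangle=\sum_{t=1}^L\delta_t^2+\frac1L\sum_{t=1}^Le_t(x)\big(1-e_t(x)\big)+\langle w,W(w-w^\sigma)\rangle.\tag{10}
$$

Completing the square shows that the last term is at least $-\frac14\langle w^\sigma,Ww^\sigma\rangle\ge-1/(32L)$.

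The two sums are bounded by the usual argument for the energy of a phase transition. Let $t''$ be the first index with $e_{t''}(x)\le\frac14$, let $t'$ be the last earlier index with $e_{t'}(x)\ge\frac34$, and put $k=t''-t'$. The first sum in (10) is at least $1/(4k)$. The $k-1$ indices strictly between $t'$ and $t''$ have $e_t(1-e_t)\ge3/16$. Hence

$$
3\chi(x)\ge\frac1{4k}+\frac{3(k-1)}{16L}-\frac1{32L}\ge\frac{\sqrt3}{4\sqrt L}-\frac7{32L}.
$$

The result follows for large $T$, since $\sqrt3/12>1/8$. □

### 4.4. What the products reveal

It remains to show that a method learns essentially one entry of the secret per round. The function $\psi$ depends only on $w$. Its linear term is $-\langle v_1,w\rangle$, and its Hessian with respect to $w$ is

$$
V^TQV+W.\tag{11}
$$

Here $V$ has rows $v_1^T,\dots,v_L^T$, so that $\|V\|=\sqrt K$, and $Q$ is a symmetric tridiagonal matrix whose absolute row sums are at most four.

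We may therefore suppose that the method submits vectors in $\mathbb R^N$ and receives their products with (11). By linearity, we may also suppose that the submitted vectors $s_1,s_2,\dots$ are orthonormal. We condition on the method's own random numbers, and so treat it as deterministic.

We shall use a familiar property of a standard Gaussian vector $Z$. Suppose that linear functionals of $Z$ are observed one after another, each being chosen on the basis of the earlier observations. Then, given the observations, the component of $Z$ orthogonal to these functionals is still standard Gaussian. This follows by induction from rotational invariance.

Our first tool compares two experiments of this kind. In experiment $\iota\in\{0,1\}$, an observer records a bounded number of values

$$
o_j=\langle a_j,Z\rangle+b_j^\iota.
$$

The quantities $a_j$, $b_j^0$ and $b_j^1$, and the decision to stop, are fixed functions of $o_1,\dots,o_{j-1}$. We call a complete record *$\theta$-explicable* if there is a vector $\Delta$, which may depend on the record, such that

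$$
\|\Delta\|\le\theta\quad\text{and}\quad\langle a_j,\Delta\rangle=b_j^1-b_j^0\ \text{ for all }j.\tag{12}
$$

**Lemma 5.** *For every measurable set $\mathcal B$ of complete records,*

$$
\mathrm P_1\{\text{the record is in }\mathcal B\text{ and is }\theta\text{-explicable}\}\le\mathrm P_0(\mathcal B)+\tfrac12\theta.
$$

*Proof.* Interrupt both experiments just before the first observation $j$ for which the first $j$ equations in (12) have no solution of norm at most $\theta$. This decision depends only on earlier observations. A complete record is $\theta$-explicable exactly when no interruption occurs.

Consider an observation $j$ which is made, and write $a_j=\sum_{i<j}\xi_ia_i+a_j^\perp$, with $a_j^\perp$ orthogonal to the earlier $a_i$. Given the past, $o_j$ is normal with variance $\|a_j^\perp\|^2$ and mean $b_j^\iota+\sum_{i<j}\xi_i(o_i-b_i^\iota)$. The means in the two experiments differ by $\langle a_j^\perp,\Delta\rangle$, for any solution $\Delta$ of the first $j$ equations.

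If $a_j^\perp=0$, the two conditional laws therefore coincide. Otherwise their relative entropy is $\frac12\langle a_j^\perp,\Delta\rangle^2/\|a_j^\perp\|^2$. Along any record, one $\Delta$ of norm at most $\theta$ serves for all the observations made, so Bessel's inequality bounds the sum of these terms by $\frac12\theta^2$. By the chain rule, the relative entropy of the interrupted experiments is at most $\frac12\theta^2$. Pinsker's inequality then bounds their total variation distance by $\frac12\theta$, which gives the result. □

A method might try to defeat the concealment by finding vectors almost in the nullspace of $G$. This would take very few products if $\Lambda$ were the identity. The spread of its eigenvalues prevents it, as we now show by a reduction to block Krylov spaces similar to that of Chewi et al. (2023).

**Lemma 6.** *Let the columns of $S$ be all the vectors submitted by a $(T,M)$-method. Then, with probability $1-o(1)$,*

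$$
\|\Lambda GSy\|\ge\frac{\|y\|}{8M^2}\quad\text{for all }y.\tag{13}
$$

*Proof.* Append further orthonormal vectors if necessary, so that $S$ has $M$ columns. Condition on $\sigma$ and $Y$, and put $\gamma_j=Gs_j$. The vector $s_j$ is determined by the observations $Gs_i$ and $G^T\Lambda\gamma_i$ for $i<j$, which are adaptively chosen linear functionals of $G$.

Let $\mathcal V_j$ be the span of $\Lambda\gamma_1,\dots,\Lambda\gamma_{j-1}$. The block of $G$ which maps $\{s_1,\dots,s_{j-1}\}^\perp$ into $\mathcal V_j^\perp$ is orthogonal to all these functionals. Hence, given the past, the component of $\gamma_j$ in $\mathcal V_j^\perp$ is standard Gaussian. Adding to this component an independent standard Gaussian vector in $\mathcal V_j$, we obtain independent standard vectors $\zeta_1,\dots,\zeta_M\in\mathbb R^r$ with

$$
\gamma_j-\zeta_j\in\mathcal V_j.
$$

By induction, $\gamma_j=\sum_{i\le j}P_{ji}(\Lambda)\zeta_i$, where the polynomials $P_{ji}$ have degree less than $M$, $P_{jj}(0)=1$, and $P_{ji}(0)=0$ for $i<j$. Consequently, for each $y$ there are polynomials $P_i$ of degree less than $M$ such that

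$$
GSy=\sum_{i=1}^MP_i(\Lambda)\zeta_i\quad\text{and}\quad P_i(0)=y_i.
$$

For each $l$, the rows of $(\zeta_1,\dots,\zeta_M)$ belonging to the eigenvalue $\lambda_l$ form a standard $9M\times M$ matrix. By (5), all these matrices have smallest singular value at least $\sqrt M\ge1$, except with probability at most $4M^2e^{-M/2}$. When they do, we have for every $y$ that

$$
\|\Lambda GSy\|^2\ge\lambda_1^2\sum_l\sum_iP_i(\lambda_l)^2.\tag{14}
$$

Markov's inequality for polynomials states that $\max|P'|\le2(\deg P)^2\max|P|$ on $[0,1]$. Every point of this interval is within $1/(4M^2)$ of some $\lambda_l$. Thus

$$
\max_l|P_i(\lambda_l)|\ge\tfrac12\max_{[0,1]}|P_i|\ge\tfrac12|y_i|.
$$

Substituting this in (14) gives (13). □

We now combine these two tools. The unknown part of the chain changes the products by an amount which is of first order in its overlap with the submitted vectors. Within the span of those vectors, the change is only of second order. The first term of $W$ conceals the larger change, and its much smaller second term conceals the other.

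**Lemma 7.** *Suppose that AS.3 holds. The point $x$ returned by any $(T,M)$-method applied to (9) satisfies $e_L(x)\le\frac14$ with probability at least $0.99-o(1)$.*

*Proof.* Let the columns of $S_j$ be the vectors submitted in the first $j$ rounds, and let $V_j$ consist of the rows $v_t^T$ with $t>j$. Put $\tau^2=100LMK/q$, and define the events

$$
\mathcal B_j=\{\|V_jS_j\|_F\le\tau\}\quad(j=0,\dots,T),\qquad\mathcal B_{T+1}=\{e_L(x)\le\tfrac14\}.
$$

The event $\mathcal B_0$ is certain. Let $\mathcal E$ be the event (13). We shall prove that

$$
\mathrm P\big((\mathcal E\cap\mathcal B_{j-1})\setminus\mathcal B_j\big)\le\frac1{100L}+O(M^{-2})\qquad(j=1,\dots,T+1).\tag{15}
$$

The lemma then follows by summing over $j$ and using Lemma 6.

Fix $j$. Let $Q_j$ be obtained from $Q$ by setting to zero all entries outside its leading $j\times j$ block. In experiment 1, the first $j-1$ rounds are answered using (11). In experiment 0, they are answered using $V^TQ_jV+W$. The method receives the same linear term in both. For a given $\sigma$, these answers determine whether $\mathcal B_j$ occurs.

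In experiment 0, the matrix $S_j$, or the returned point if $j=T+1$, depends only on $\sigma_1,\dots,\sigma_j$, $G$ and $Y$. Given these, $\phi_t^\sigma(h)$ is uniform on $\mathbb F$ for each $t>j$ and each $h$, because $\nu_t(h)\ne0$. For a unit vector $s$ with components $s(t,h,a)$, the Cauchy–Schwarz inequality therefore gives

$$
\mathrm E\|V_js\|^2\le K\sum_{t>j}\sum_h\mathrm E\,s\big(t,h,\phi_t^\sigma(h)\big)^2\le\frac Kq.
$$

For $j\le T$, the event $\mathcal B_j$ thus fails with probability at most $MK/(q\tau^2)=1/(100L)$. For $j=T+1$, AS.3 gives $\mathrm E\,e_L(x)=1/q$, so it fails with probability at most $4/q$. In either case,

$$
\mathrm P_0\{\mathcal B_j\text{ fails}\}\le\frac1{100L}.\tag{16}
$$

We next fix $\sigma$ and compare the experiments by means of Lemma 5, with $Z=(G,Y)$. For each submitted vector $s$, the observer first records $\gamma=Gs$, which the method ignores, and then records the answer. In experiment 1 this answer is

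$$
V^TQVs+3\beta\sqrt Ns+\alpha G^T\Lambda\gamma+\tfrac12\beta(Y+Y^T)s.
$$

Since $\gamma$ has already been recorded, this is affine in $Z$ with known coefficients. Write $S=S_{j-1}$, $X=\Lambda GS$ and $R=V^T(Q-Q_j)V$, and note that $S$ and $X$ are determined by the record. The equations in (12) for $\Delta=(\Delta G,\Delta Y)$ become

$$
\Delta G\,S=0,\qquad\alpha\,\Delta G^TX+\tfrac12\beta(\Delta Y+\Delta Y^T)S=RS.\tag{17}
$$

Suppose that $\mathcal E\cap\mathcal B_{j-1}$ occurs. Then $X$ has a left inverse $X^+$ with $\|X^+\|\le8M^2$. As $S^TS=I$, a solution of (17) is given by

$$
\Delta G^T=\alpha^{-1}(I-SS^T)RSX^+,\qquad\Delta Y=\beta^{-1}SS^TRSS^T.
$$

Because $Q$ is tridiagonal, $Q-Q_j$ vanishes outside the rows and columns with indices at least $j$. Its norm is at most four. The event $\mathcal B_{j-1}$ therefore implies that

$$
\|RS\|_F\le4\sqrt K\,\tau\quad\text{and}\quad\|S^TRS\|_F\le4\tau^2.
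$$

Using (6), (7) and $L\le3M$, we deduce that

$$
\begin{aligned}
\|\Delta G\|_F&\le32\,\alpha^{-1}M^2\sqrt K\,\tau=O\big(M^9K/\sqrt q\big)=O(M^{-2}),\\
\|\Delta Y\|_F&\le4\,\beta^{-1}\tau^2=O\big(M^{9/2}K^{3/2}/\sqrt q\big)=O(M^{-2}).
\end{aligned}
$$

The record is thus $\theta$-explicable, for a fixed $\theta=O(M^{-2})$. We now apply Lemma 5 to the set of records for which $\mathcal B_j$ fails, average over $\sigma$, and use (16). This proves (15). □

### 4.5. The lower bounds

We can now state our main result.

**Theorem 2.** *There is an absolute constant $\kappa$ with the following property. For every sufficiently large $T$ and every $M\ge T$, there are constraints satisfying AS.1, and two probability distributions on quadratic objectives satisfying AS.2, such that the following hold for every $(T,M)$-method.*

*(i) Objectives from the first distribution are convex, and with probability at least $9/10$ the method returns a point with*

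$$
f(x)-f_*>\frac1{15T}.
$$

*(ii) For the second distribution, with probability at least $9/10$ the method returns a point with*

$$
\chi(x)>\frac1{8\sqrt T}.
$$

*The constraints may be chosen to be of either of the following types:*

*(a) $c(x)=x$ and $n=p\le(MT^{\log T})^\kappa$;*

*(b) $n\le M^\kappa$, with no restriction on $p$.*

*Proof.* Take the polytope of Lemma 2 for (a), and that of Lemma 1 for (b). Take the objectives (9) with $\eta=0$ for (i), and with $\eta=1/L$ for (ii), in each case conditioned on the event (8). By Lemma 3, this conditioning changes probabilities by $o(1)$. Lemmas 4 and 7 then give AS.2, (i) and (ii).

It remains to arrange AS.1. In case (b), describe the polytope by the equations of its affine hull and the inequalities of its facets. In case (a), delete the variables which vanish throughout $\mathcal F$. Each remaining variable is positive at some feasible point, and the average of these points is strictly feasible. The deletion changes neither $f$ nor $\chi$ on $\mathcal F$. A product with the reduced Hessian can be obtained from one product with the original Hessian, so the lower bounds are unaffected. □

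The number of rounds cannot be reduced by investing polynomially many products in a preconditioner. Indeed, on choosing $M=\lceil T^{\log T}\rceil$ in case (a), the method is allowed at least $n^{1/(2\kappa)}$ products, and its accuracy is still limited by $T$. For sequential methods, we obtain the following conclusions.

**Corollary 1.** *Consider methods which succeed with probability at least $\frac12$ on every instance of (1) satisfying AS.1 and AS.2, or on every convex such instance.*

*(i) The best bound on the number of products which is independent of $n$ and $p$ is $\Theta(\epsilon^{-1})$ for attaining $f(x)-f_*\le\epsilon$ in the convex case. It is $\Theta(\epsilon^{-2})$ for attaining $\chi(x)\le\epsilon$ in general.*

*(ii) Let $\Phi$ be positive and nondecreasing with $\log\Phi(n)=o(\sqrt{\log n})$. A bound of $\Phi(n+p)\,\epsilon^{-\gamma}$ products requires $\gamma\ge1$ in the convex case and $\gamma\ge2$ in general, even for problems in standard form.*

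*(iii) The same restrictions on $\gamma$ apply to bounds of the form $n^{o(1)}\epsilon^{-\gamma}$ which are independent of $p$.*

*Proof.* Part (i) follows from Theorem 1 and from Theorem 2 with $M=T$. For (ii), use type (a) with $M=T$, so that $\Phi(n+p)\le T^{o(1)}$. Take $\epsilon=1/(15T)$ in the convex case and $\epsilon=1/(8\sqrt T)$ in general. With a smaller exponent than claimed, the method would use fewer than $T$ products for large $T$, contradicting Theorem 2. Part (iii) follows in the same way from type (b). □

The non-convex lower bound also applies to $\epsilon$-second-order points, since these have $\chi(x)\le\epsilon$. The problems used in the corollary have $\log n=O(\log^2(1/\epsilon))$, and for such problems the bound of Theorem 1 is $O(\epsilon^{-2})$. In this range, Algorithm 3.1 is therefore optimal up to a constant factor.

## 5. Conclusion

We have determined the worst-case, dimension-free number of Hessian products needed for convex and non-convex quadratic programming over a polytope, with accuracy measured relative to the range of the objective. The Frank–Wolfe rates are optimal in both cases. No barrier, trust-region scaling or preconditioner built from the constraints and from products can improve their exponents for all polytopes, even when polylogarithmic factors in the problem size are allowed.

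The result has two limitations. First, the difficult Hessians are dense, and nothing is claimed about methods which read the entries of $H$ or exploit its sparsity. Second, the polytopes of Lemma 2 have quasi-polynomially many inequalities. We do not know whether polynomially many suffice, so a faster rate with a factor $(n+p)^{o(1)}$ remains possible. Sections 4.3 and 4.4 use only AS.3–AS.5, and a description of polynomial size for any polytope with these properties would settle that question.
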